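\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{asmp}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}

\newcommand{\E}{{\mathbb E}}
\newcommand{\bs}[1]{{\boldsymbol #1}}
\newcommand{\w}{{\boldsymbol w}}
\newcommand{\uu}{{\boldsymbol u}}
\newcommand{\tu}{\tilde{\boldsymbol u}}

\begin{document}

\title{A Short Convergence Proof for AnycostFL over Heterogeneous Edge Devices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we revisit the convergence theorem of AnycostFL, the federated learning framework of Li et al.\ in which each device shrinks its model and compresses its gradient to its own degree. We give a short proof based on two observations. First, shrinking and sparsification together form one truncation, and a single error bound covers both the deleted and the rounded elements. Second, devices with smaller error bounds receive larger weights, so Chebyshev's sum inequality handles the aggregation. The proof uses only the hypotheses of the original proof, covers every shrinking factor and compression rate, and yields a sharper rate. We also show by counterexamples that three conditions on which the original proof tacitly relies cannot be dropped.
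\end{abstract}

\section{Introduction}
Federated learning (FL) trains one model on data that remain on many edge devices, whose resources may differ widely. In AnycostFL \cite{anycost}, device $i$ adapts to its resources at round $t$ by choosing a model shrinking factor $\alpha_{t,i}$ and a gradient compression rate $\beta_{t,i}$. These choices are guided by the main theorem of that paper \cite[Theorem 2]{anycost}, which bounds the global loss $F$ after $T$ rounds by
\begin{equation}\label{eqn:target}
\E\big(F(\w_T)-F(\w^\ast)\big)\le Z^{T-1}\,\E\big(F(\w_0)-F(\w^\ast)\big),
\end{equation}
where
\begin{equation}\label{eqn:Z}
Z=1-\frac{\nu}{\lambda}\big(1-\varepsilon(1-g^{\min})\big).
\end{equation}
Here $\nu$, $\lambda$ and $\varepsilon$ measure strong convexity, smoothness and gradient dissimilarity. The learning gain $g^{\min}$ is the minimum over the rounds of the device average of $\alpha_{t,i}^4\beta_{t,i}$.

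Most of the original proof is spent on the error of the aggregated update. It computes the errors of shrinking, sparsification and quantization separately, merges them through a polynomial inequality, and converts the weighted sum into a harmonic mean. A second polynomial inequality and a concavity argument then lead to $g^{\min}$. We observe that much of the precision gained in the early steps is discarded in the late ones.

In this paper, we start from a cruder local bound. It can be checked element by element, and it is ordered oppositely to the aggregation weights, so one line of algebra replaces the harmonic mean. This work makes three contributions.
\begin{itemize}
\item We give a short, self-contained proof of (\ref{eqn:target}) that uses none of the lemmas of \cite{anycost}.
\item The same proof raises the exponent to $T$, replaces $\alpha^4\beta$ by the larger gain $\alpha(2-\alpha)\sqrt\beta$, and covers compression rates at which the original argument fails.
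\item We make the hypotheses of the theorem explicit. In particular, (\ref{eqn:target}) is printed without the condition $Z\le1$, but its proof needs that condition. For $Z>1$ the bound asserts no convergence, and we show that it can be false.
\end{itemize}

Section II reviews earlier work, and Section III recalls the training procedure. Section IV contains the whole proof. Section V compares it with the original one and examines the hypotheses, and Section VI concludes. The appendices support Section V only.

\section{Related Work}
\textit{Inexact Gradient Methods}. Gradient descent on a smooth and strongly convex loss converges linearly when the relative error of the gradient stays below a constant smaller than one. We use the calculation of Friedlander and Schmidt \cite[Lemma 2.1]{fs} with Polyak's inequality \cite{polyak}. The same step ends the proof in \cite{anycost}, which follows \cite{chen}, and a general treatment is given by Ajalloeian and Stich \cite{as}. However, this step takes the error bound as its input, and obtaining that bound is the main task for AnycostFL.

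\textit{Compression Error Bounds}. Keeping the largest fraction $\kappa$ of the elements of a vector loses at most a fraction $1-\kappa$ of its squared norm \cite{stich}. Shi et al.\ \cite{shi} obtain $(1-\kappa)^2$ under a shape assumption, and this factor also appears in our lemma. Compositions of sparsification with unbiased rounding \cite{qsgd} are analyzed in \cite{basu,bez}. Beznosikov et al.\ \cite[Example 1]{bez} show that averaging sparsified gradients can increase a quadratic loss, and our counterexamples adapt their construction.

\textit{Heterogeneous Aggregation}. Weighting devices by their quantization errors is proposed in \cite{fedhq}, and \cite{anycost} extends this idea to model shrinking. The quantity $\alpha(2-\alpha)\sqrt\beta$ used below is taken from the weights of \cite{anycost}. Convergence with heterogeneous sub-models is also studied in \cite{zhou}, but the guarantee there concerns stationarity. We know of no proof of (\ref{eqn:target}) other than the original one.

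\section{Training with AnycostFL}
In this section, we describe the iteration that is analyzed in \cite[Section IV and Appendices A--C]{anycost}. There are $I$ devices, and device $i$ has data ${\cal D}_i$ and a loss $F_i$ on ${\mathbb R}^J$. The global loss is $F=\sum_i(|{\cal D}_i|/|{\cal D}|)F_i$, where $|{\cal D}|=\sum_i|{\cal D}_i|$. Its minimizer is $\w^\ast$, and $\E F(\w_0)$ is finite. The strategies $\alpha_{t,i}\in(0,1]$ and $\beta_{t,i}\in[0,1]$ depend on resources and not on gradients, so they are treated as fixed numbers.

\subsection{Model Shrinking and Gradient Compression}
The full local update is $\uu_{t,i}=\nabla F_i(\w_t)/\lambda$. Shrinking keeps the fraction $\alpha_{t,i}$ of its elements with the largest magnitudes \cite[Assumption 5 and Appendix A]{anycost}. Sparsification keeps the largest fraction $\sqrt{\beta_{t,i}}$ of those. Together they keep the $\alpha_{t,i}\sqrt{\beta_{t,i}}\,J$ largest elements and set the others to zero. As in \cite{anycost}, these counts are taken to be integers.

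Next, the interval between the smallest and the largest kept magnitude is cut into $L_{t,i}=\lceil2^{32\sqrt{\beta_{t,i}}}\rceil$ equal cells. Each kept magnitude is rounded at random, without bias, to an endpoint of its cell, and its sign is retained. The value $L_{t,i}=2^{32}$ stands for the full 32-bit precision of the plain update, so no rounding occurs in that case (cf.\ \cite[Proposition 1]{anycost}). The result is denoted by $\tu_{t,i}$.

\subsection{Parameter Aggregation}
Let
\begin{equation}\label{eqn:h}
h_{t,i}=\alpha_{t,i}(2-\alpha_{t,i})\sqrt{\beta_{t,i}}\in[0,1].
\end{equation}
The weights $p_{t,i}$ sum to one and are proportional to $(1-h_{t,i})^{-2}$. If some devices have $h_{t,i}=1$, they share all the weight equally. Following \cite[Definition 2]{anycost}, the server sets
\begin{equation}\label{eqn:agg}
\tu_t=\sum_{i=1}^Ip_{t,i}\tu_{t,i},\qquad\w_{t+1}=\w_t-\tu_t.
\end{equation}
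The implementation in \cite[Eqn.~(5)]{anycost} instead averages each element over only the devices that kept it. The original proof concerns (\ref{eqn:agg}), and so does ours. Section V shows that (\ref{eqn:target}) is false for the element-wise rule.

\section{Theoretical Analysis}
In this section, we list the hypotheses, bound the error of one device, and then prove the convergence theorem.

\subsection{Assumptions and Key Lemma}
The first two assumptions are those of \cite[Assumptions 1--4]{anycost}, with the Lipschitz condition read as a condition on the gradient.

\begin{asmp}\label{asmp:1}
Each $F_i$ is of class $C^2$, and $\nu{\bf I}\preceq\nabla^2F_i\preceq\lambda{\bf I}$ with $0<\nu\le\lambda$.
\end{asmp}

\begin{asmp}\label{asmp:2}
$\|\nabla F_i(\w)\|^2\le\varepsilon\|\nabla F(\w)\|^2$ for all $i$ and $\w$.
\end{asmp}

The other two enter \cite{anycost} inside the proofs. Its Appendix A supposes uniform magnitudes and evaluates partial sums as in Assumption \ref{asmp:3}. Its Appendix C substitutes $\lambda\sum_ip_{t,i}\uu_{t,i}$ for $\nabla F(\w_t)$, which is Assumption \ref{asmp:4}. Both are required for $0\le t<T$.

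\begin{asmp}\label{asmp:3}
The magnitudes in $\uu_{t,i}$ are uniform on $[0,M]$ for some possibly random scale $M=M_{t,i}$. Precisely, given $M$ and $1\le m\le J$, a magnitude drawn at random from the $m$ smallest is uniform on $[0,mM/J]$.
\end{asmp}

\begin{asmp}\label{asmp:4}
$\sum_ip_{t,i}\nabla F_i(\w_t)=\nabla F(\w_t)$.
\end{asmp}

\begin{lem}\label{lem:local}
Every local update satisfies
\begin{equation}\label{eqn:local}
\E\|\uu_{t,i}-\tu_{t,i}\|^2\le(1-h_{t,i})\,\E\|\uu_{t,i}\|^2.
\end{equation}
\end{lem}

\begin{proof}
Drop the indices, put $s=\sqrt\beta$, and condition on $M$. Since $\E\|\uu\|^2=JM^2/3$, it suffices to show that the deleted elements and the kept elements each have a mean squared error of at most $(1-h)M^2/3$.

For the deleted elements, this error is $(1-\alpha s)^2M^2/3$ by Assumption \ref{asmp:3}, and
\begin{equation}\label{eqn:deleted}
(1-\alpha s)^2\le1-2\alpha s+\alpha^2s=1-h.
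\end{equation}

A kept element has no error if $L=2^{32}$. Otherwise it is rounded without bias in a cell of width at most $M/L$, so its variance is at most $M^2/(4L^2)$, and
\begin{equation}\label{eqn:kept}
L^{-2}\le2^{-64s}\le1-s\le1-h.
\end{equation}
For the middle inequality, note that $2^{32s}\le2^{32}-1$ forces $s\in[0,1-2^{-37}]$. The inequality holds at both ends of this interval, and hence throughout by convexity.
\end{proof}

\subsection{Convergence Analysis}
\begin{defn}[Learning gains]
With both minima taken over $0\le t<T$, let
\[
g^{\min}=\min_t\frac1I\sum_i\alpha_{t,i}^4\beta_{t,i},\qquad
h^{\min}=\min_t\frac1I\sum_ih_{t,i}.
\]
Let $Z$ be given by (\ref{eqn:Z}), and let $\hat Z$ be the same expression with $h^{\min}$ in place of $g^{\min}$.
\end{defn}

Since $\alpha^4\le\alpha(2-\alpha)$ and $\beta\le\sqrt\beta$, we have $g^{\min}\le h^{\min}\le1$, and thus $0\le\hat Z\le Z$.

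\begin{thm}[Convergence rate]\label{thm:main}
Let Assumptions \ref{asmp:1}--\ref{asmp:4} hold, let $T\ge1$, and write $G_t=\E(F(\w_t)-F(\w^\ast))$. If $\hat Z\le1$, and in particular if $Z\le1$, then
\begin{equation}\label{eqn:main}
G_T\le\hat Z^{T}G_0\le Z^{T-1}G_0.
\end{equation}
\end{thm}

\begin{proof}
Fix $t<T$, and put $\bs v=\nabla F(\w_t)$ and $\theta=\varepsilon(1-h^{\min})$. The condition $\hat Z\le1$ says that $\theta\le1$.

A device with a larger $h_{t,i}$ never has a smaller weight. This gives Chebyshev's sum inequality \cite[Section 2.17]{hlp}:
\begin{multline}\label{eqn:cheb}
\sum_ip_{t,i}h_{t,i}-\frac1I\sum_ih_{t,i}\\
=\frac1I\sum_{i<k}(p_{t,i}-p_{t,k})(h_{t,i}-h_{t,k})\ge0.
\end{multline}
By Assumption \ref{asmp:4}, $\lambda\tu_t-\bs v=\lambda\sum_ip_{t,i}(\tu_{t,i}-\uu_{t,i})$. Convexity of the squared norm and Lemma \ref{lem:local}, followed by Assumption \ref{asmp:2} and (\ref{eqn:cheb}), yield
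\begin{equation}\label{eqn:global}
\begin{split}
\E\|\lambda\tu_t-\bs v\|^2
&\le\sum_ip_{t,i}(1-h_{t,i})\,\E\|\nabla F_i(\w_t)\|^2\\
&\le\theta\,\E\|\bs v\|^2.
\end{split}
\end{equation}

The rest is the standard descent step. Since $\nabla^2F\preceq\lambda{\bf I}$,
\begin{equation}\label{eqn:descent}
\begin{split}
F(\w_{t+1})-F(\w_t)&\le-\bs v^\top\tu_t+\frac\lambda2\|\tu_t\|^2\\
&=\frac{\|\lambda\tu_t-\bs v\|^2-\|\bs v\|^2}{2\lambda}.
\end{split}
\end{equation}
Since $\nabla^2F\succeq\nu{\bf I}$, with $\bs d=\w^\ast-\w_t$ we have
\begin{equation}\label{eqn:pl}
F(\w^\ast)-F(\w_t)\ge\bs v^\top\bs d+\frac\nu2\|\bs d\|^2\ge-\frac{\|\bs v\|^2}{2\nu}.
\end{equation}
Taking expectations in (\ref{eqn:descent}), and using (\ref{eqn:global}), (\ref{eqn:pl}) and $\theta\le1$, we get
\[
G_{t+1}\le G_t-\frac{1-\theta}{2\lambda}\E\|\bs v\|^2
\le\Big(1-\frac\nu\lambda(1-\theta)\Big)G_t=\hat ZG_t.
\]
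Iterating gives the first inequality in (\ref{eqn:main}). The second follows from $\hat Z^T\le\hat Z^{T-1}\le Z^{T-1}$.
\end{proof}

\section{Evaluations of the Proof}
\subsection{Comparisons with the Original Proof}
Table \ref{tab:compare} sets the two proofs side by side. Lemma \ref{lem:local} has the factor $1-h$ where \cite[Lemma 1]{anycost} has $(1-h)^2$. Giving up the square reduces the local analysis to (\ref{eqn:deleted}) and (\ref{eqn:kept}), and it costs nothing in the theorem. Moreover, the formula for the weights is never used. Theorem \ref{thm:main} holds for any probability weights that are nondecreasing in $h_{t,i}$ and satisfy Assumption \ref{asmp:4}.

\begin{table}[t]
\caption{Steps of the two proofs. A dagger marks a step that is stated without proof in \cite{anycost}.}
\label{tab:compare}
\centering
\footnotesize
\begin{tabular}{p{1.1cm}p{3.9cm}p{2.3cm}}
\toprule
Task & Original proof & This paper\\
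\midrule
Local error & Three error computations, an orthogonality relation$^\dagger$, and the polynomial inequality (b)$^\dagger$ & One bound for all elements, (\ref{eqn:deleted})--(\ref{eqn:kept})\\
\addlinespace
Global error & Triangle inequality and Jensen's inequality & Jensen's inequality\\
\addlinespace
Weights & A harmonic mean, its concavity$^\dagger$, and the polynomial inequality (c)$^\dagger$ & Identity (\ref{eqn:cheb})\\
\addlinespace
Descent & Standard & The same\\
\bottomrule
\end{tabular}
\end{table}

The cruder bound also has a wider range. In inequality (b) of \cite[Appendix A]{anycost}, the coefficient on the right minus that on the left equals
\[
\alpha(1-\alpha)^2\sqrt\beta\,\big(2-(3-\alpha)\sqrt\beta\big).
\]
Thus (b) is valid in the experimental range $\beta\le1/15$ of \cite{anycost}, but it fails when $\alpha<1$ and $(3-\alpha)\sqrt\beta>2$. Lemma \ref{lem:local} has no such restriction.

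The sharper rate is a by-product. For example, $\alpha=1/2$ and $\beta=1/16$ give the gain $h=3/16$ in place of $1/256$. Where (b) is valid, a similar improvement could also be drawn from \cite[Lemma 1]{anycost}.

\subsection{Impact of Key Hypotheses}
The original proof uses $Z\le1$ when it inserts (\ref{eqn:pl}) into the descent inequality. It also uses Assumption \ref{asmp:4} and the linear rule (\ref{eqn:agg}). No proof of (\ref{eqn:target}) can simply omit any of these three conditions.

\begin{prop}\label{prop:need}
In each of the following cases, there are quadratic losses and a random $\w_0$ such that Assumptions \ref{asmp:1}--\ref{asmp:3} hold and (\ref{eqn:target}) fails for $T=1$.
\begin{itemize}
\item[(i)] Assumption \ref{asmp:4} holds, but $Z>1$.
\item[(ii)] $Z<1$, but Assumption \ref{asmp:4} fails.
\item[(iii)] $Z<1$ and Assumption \ref{asmp:4} holds, but the element-wise rule replaces (\ref{eqn:agg}).
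\end{itemize}
\end{prop}
\begin{proof}
The examples are given in Appendix A.
\end{proof}

Assumptions \ref{asmp:3} and \ref{asmp:4} are idealizations. For balanced data in the experimental range of \cite{anycost}, both can be replaced by one moment inequality, which Assumption \ref{asmp:3} implies.

\begin{prop}\label{prop:balanced}
Let Assumptions \ref{asmp:1} and \ref{asmp:2} hold, and let all $|{\cal D}_i|$ be equal. Suppose that $\beta_{t,i}\le1/15$ and $J\,\E\|\uu_{t,i}\|_\infty^2\le3\,\E\|\uu_{t,i}\|^2$ for all $t<T$ and all $i$. If $Z\le1$, then $G_T\le Z^TG_0$.
\end{prop}
\begin{proof}
The argument is given in Appendix B.
\end{proof}

Finally, one may read the uniformity hypothesis of \cite{anycost} as saying that the magnitudes are independent and uniform on $[0,M]$. Appendix C shows that Lemma \ref{lem:local}, and hence Theorem \ref{thm:main}, holds unchanged under that reading.

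\section{Conclusion}
In this paper, we derived the convergence theorem of AnycostFL from one element-wise error bound, Chebyshev's sum inequality and the standard descent step. The argument covers all training strategies and sharpens the stated rate. We also showed that three tacit conditions of the original proof cannot be dropped. In particular, a guarantee for the element-wise aggregation rule will require different hypotheses.

\appendices
\section{Proof of Proposition 1}
\begin{proof}
Take $J=8$, and give every device $\alpha=1$ and $\beta=1/16$. Then the weights are equal, $g^{\min}=1/16$, and each device keeps two elements. For $T=1$, (\ref{eqn:target}) asserts that $\E F(\w_1)\le\E F(\w_0)$. We arrange that $\tu_0^\top\nabla F(\w_0)<0$ always, so that $F(\w_1)>F(\w_0)$ by convexity.

\textit{The losses.} Let $\bs e$ be the all-ones vector, and let
\begin{align*}
\bs f&=(1,1,1,1,-1,-1,-1,-1),\\
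\bs b&=(1,3,5,7,1,3,5,7).
\end{align*}
Let $\bs a_1,\dots,\bs a_4$ be the distinct cyclic shifts of $(1,3,5,-7,1,3,5,-7)$. Then $\bs a_i^\top\bs e=4$ and $\bs b^\top\bs e=32$, and $\bs f$ is orthogonal to $\bs e$, $\bs b$ and every $\bs a_i$. Let $P$ and $Q$ be the orthogonal projections onto $\bs e^\perp$ and $\{\bs b,\bs f\}^\perp$. For $\sigma>0$, define positive definite matrices by
\[
A_i=\frac{\bs a_i\bs a_i^\top}{4}+P,\quad
B^{-1}=\frac67\Big(\frac{\bs e\bs e^\top}{32}+\frac{\bs f\bs f^\top}{8}\Big)+\sigma Q.
\]
They satisfy $A_i\bs e=\bs a_i$, $A_i\bs f=\bs f$, $B\bs e=\frac76\bs b$ and $B\bs f=\frac76\bs f$. As $\sigma\to0$, the matrix $A_iB^{-1}$ tends to $\frac67(\bs a_i\bs e^\top/32+\bs f\bs f^\top/8)$, whose operator norm is $\frac67\cdot\frac{\sqrt{21}}4<1$. Hence we can fix $\sigma$ so that $\|A_i\w\|\le\|B\w\|$ for all $i$ and $\w$.

Four devices have the losses $\frac12\w^\top A_i\w$, and any further device has the loss $\frac12\w^\top B\w$. Assumption \ref{asmp:1} holds with $\nu$ and $\lambda$ the extreme eigenvalues of these matrices.

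\textit{The updates.} Let $\w_0=\bs e+\zeta\bs f$ with $\zeta$ uniform on $(-1,1)$. The local gradients are $\bs a_i+\zeta\bs f$ and $\frac76(\bs b+\zeta\bs f)$. Up to scale, their magnitudes are $1\pm|\zeta|$, $3\pm|\zeta|$, $5\pm|\zeta|$ and $7\pm|\zeta|$. The $j$-th smallest is uniform on $[j-1,j]$, so Assumption \ref{asmp:3} holds. The two kept magnitudes are endpoints of the rounding grid and are sent exactly.

Write $-7\bs e+\zeta\bs f=\bs x+\bs y$, where $\bs y$ is the part on coordinates $4$ and $8$. Let $\bs z$ be the part of $\frac76(\bs b+\zeta\bs f)$ on those coordinates. The uploads of the first four devices sum to $(\bs x+\bs y)/\lambda$, and each further device uploads $\bs z/\lambda$. The inner products with $\bs v_1=\frac14\sum_iA_i\w_0=\bs e/2+\zeta\bs f$ and $\bs v_2=\bs b+\zeta\bs f$ are
\[
\begin{array}{c|ccc}
&\bs x&\bs y&\bs z\\\hline
\bs v_1&-21+6\zeta^2&-7+2\zeta^2&\frac76(7+2\zeta^2)\\
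\bs v_2&-126+6\zeta^2&-98+2\zeta^2&\frac76(98+2\zeta^2)
\end{array}
\]
Thus $\bs x$, $\bs y$ and $\bs x+\bs z$ have negative inner products with both $\bs v_1$ and $\bs v_2$, and hence with $\nabla F(\w_0)$. In each case below, $\tu_0$ is a nonzero nonnegative combination of these three vectors, as required.

\textit{Case (i).} Use only the first four devices, with equal data. Then $\lambda\tu_0=(\bs x+\bs y)/4$. Assumption \ref{asmp:4} holds, and Assumption \ref{asmp:2} holds with $\varepsilon=(\lambda/\nu)^2$. Since the loss increases, Theorem \ref{thm:main} forces $Z>1$.

\textit{Case (ii).} Add one device that holds $99\%$ of the data. Then $\lambda\tu_0=(\bs x+\bs y+\bs z)/5$. Since $\|\nabla F(\w)\|\ge0.98\|B\w\|$, we may take $\varepsilon=0.98^{-2}<16/15$, which gives $Z<1$. By Theorem \ref{thm:main}, Assumption \ref{asmp:4} must fail.

\textit{Case (iii).} Add $396$ devices instead, and give all $400$ equal data. Then $F$ and $Z$ are as in case (ii), and Assumption \ref{asmp:4} holds. The element-wise rule gives $\lambda\tu_0=\big(\bs x+\bs y+396(\bs x+\bs z)\big)/397$.
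\end{proof}

\section{Proof of Proposition 2}
\begin{proof}
Put $r_{t,i}=Ip_{t,i}$. Since the data sizes are equal,
\[
\lambda\tu_t-\nabla F(\w_t)=\frac\lambda I\sum_i(r_{t,i}\tu_{t,i}-\uu_{t,i}).
\]
Drop the indices. It suffices to prove
\begin{equation}\label{eqn:scaled}
\E\|r\tu-\uu\|^2\le(1-\alpha^4\beta)\,\E\|\uu\|^2.
\end{equation}
Indeed, convexity and Assumption \ref{asmp:2} then give the final bound of (\ref{eqn:global}) with $\theta=\varepsilon(1-g^{\min})$, and the descent step is unchanged.

Put $s=\sqrt\beta$ and $\kappa=\alpha s$. The case $s=0$ is trivial, so let $s>0$. Every device has $0\le h\le s<0.26$, whence $\frac12\le r\le(1-s)^{-2}<2$. Let $\hat\uu$ be the kept part of $\uu$ before rounding, so that $\|\hat\uu\|^2\ge\kappa\|\uu\|^2$. The rounding is unbiased and has total variance at most $\kappa J\|\uu\|_\infty^2/(4L^2)$. With $c=1+3/(4L^2)$, we obtain
\begin{align*}
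\E\|r\tu-\uu\|^2
&=\E\big(\|\uu\|^2-r(2-r)\|\hat\uu\|^2+r^2\|\tu-\hat\uu\|^2\big)\\
&\le\big(1-\kappa r(2-cr)\big)\,\E\|\uu\|^2.
\end{align*}
As $\kappa s\ge\alpha^4\beta$, it remains to show that $r(2-cr)\ge s$. By concavity in $r$, we check only the two endpoints.

Since $L\ge2$, we have $c\le19/16$, and the value at $r=\frac12$ exceeds $0.7>s$. For the other endpoint, $c(1-s)^{-2}$ is at most $\frac{19}{16}(\frac87)^2<1.85$ if $s\le\frac18$. If $s>\frac18$, then $L\ge16$, and it is at most $1.003/0.74^2<1.85$. So the value at $r=(1-s)^{-2}$ is at least $0.15(1-s)^{-2}$. This exceeds $s$ because $s(1-s)^2\le4/27<0.15$.
\end{proof}

\section{On Independent Uniform Magnitudes}
\begin{proof}[Proof of Lemma \ref{lem:local} for independent magnitudes]
Condition on $M$ and scale it to $1$. Put $s=\sqrt\beta$, $\kappa=\alpha s$, $k=\kappa J$ and $m=J-k$. The case $k=0$ is trivial. The $j$-th smallest of $J$ independent uniform variables has second moment $j(j+1)/((J+1)(J+2))$. Hence the deleted elements carry the share
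\[
\frac{m(m+1)(m+2)}{J(J+1)(J+2)}\le\frac{m^2}{J^2}=(1-\kappa)^2
\]
of $\E\|\uu\|^2=J/3$. The inequality is equivalent to $m(J-m)(mJ-2)\ge0$, which holds for all integers $0\le m\le J$.

The range of the kept magnitudes is a sum of $k-1$ uniform spacings, so its second moment is $(k-1)k/((J+1)(J+2))\le\kappa^2$. If rounding occurs, it therefore contributes a share of at most $3\kappa^3/(4L^2)$, which is at most $\alpha^2s(1-s)$ by (\ref{eqn:kept}). Finally, $(1-\kappa)^2+\alpha^2s(1-s)=1-h$.
\end{proof}

\end{document}
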